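\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algpseudocode,cite}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\allowdisplaybreaks

\title{Fundamental Limits and Optimal Bit Allocation for Federated LQR under Heterogeneous Process Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
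\maketitle

\begin{abstract}
We determine how accurately a fleet can learn a common linear quadratic regulator (LQR) gain over a limited uplink. The $M$ clients share unknown dynamics, are driven by Gaussian noise with different unknown covariances, run for $T$ steps each, and upload $\beta M$ bits in total. We introduce an allocation problem with value $\cR(\beta)$ and prove that, for every plant, fleet, and budget, the local asymptotic minimax excess cost lies between $0.41\,\cR(\beta)/(MT)$ and $1.58\,\cR(\beta)/(MT)$. We obtain the exact constant as $\beta\to0$ and as $\beta\to\infty$. The lower bound covers model-free and model-based protocols with any number of rounds and with nonlinear, adaptive probing. The upper bound is attained by a calibration stage followed by one round of sign bits, which are allocated by water-filling. In particular, one bit per controller parameter per client comes within a factor $\pi/2$ of the best learner that sees every trajectory. Closed-form examples show that this number of bits is necessary up to a constant, that favoring noisy clients can lose an unbounded factor, and that a heterogeneous fleet can learn arbitrarily faster than a homogeneous fleet with the same mean noise.
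\end{abstract}

\section{Introduction}

A fleet of identical plants can learn a feedback gain faster than any one of its members, provided that their experience reaches a server. The uplink is often the scarce resource, and recent work on the federated linear quadratic regulator (LQR) therefore replaces gradient matrices by a few scalars per client~\cite{scalar,resilient,source}. Rostami, Talebi, and Kia~\cite{source} observed that the uplink budget must then be divided among the clients, and that the division matters when their process noise differs. For the equally weighted average of two-point gradient estimates, they found the division of least variance. It gives the largest share to the noisiest clients.

That result optimizes one estimator, and it leaves open what a given uplink is worth. A client could probe its plant in other ways and report any function of what it observes. The server could combine the reports in any way, because all clients have the same optimal gain. We ask for the smallest excess cost that any such protocol can reach, and for the allocation that reaches it.

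The main difficulty is that a client generates the data that it encodes. It can steer its plant in response to its own disturbances and to the messages of others, so its Fisher information is a random matrix chosen by the protocol. In a heterogeneous fleet, moreover, the same budget can leave some clients and directions short of data and others short of bits. A tight lower bound must separate the two cases along each trajectory.

\textit{Related work.} Analyses of federated LQR~\cite{fedlqr,scalar,resilient,source} and of policy gradient over rate-limited channels~\cite{ye} give guarantees for particular algorithms. For a single plant, Han, Kostina, and Hassibi~\cite{han} show that $\Theta(\log T)$ bits are necessary and sufficient for optimal-order regret. Without communication limits, Wagenmaker, Simchowitz, and Jamieson~\cite{wsj} characterize the instance-optimal excess cost by an experiment-design problem; see also~\cite{lee}. Our large-budget limit is the fleet version of their quantity. We know of no earlier lower bound for federated LQR with a limited uplink.

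Communication-constrained estimation is well developed for identically distributed samples that the protocol does not influence~\cite{bho,acharya,caiwei}. Closest to our converse is the bound of Barnes and \"Ozg\"ur~\cite{bo}, which limits the Fisher information per bit through the largest sub-Gaussian parameter of the score. We use the factorization of transcripts from that line of work. However, a bound of this form can miss the optimal cost by a factor proportional to the controller dimension, even when combined with the centralized bound (Section~\ref{sec:examples}). We close the gap with a martingale decomposition based on Cuculescu's projections~\cite{cuculescu}, which Randrianantoanina~\cite{randri} applied to conditioned square functions in interpolation theory. The constants $\pi/2$ and $2\ln2$ are known from the estimation of a scalar mean~\cite{kipnis} and of a correlation~\cite{hadar}. Our protocol also borrows randomized one-bit coding~\cite{luo} and stopping at a fixed information level~\cite{lai}.

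\textit{Contributions.} We prove the following results.
\begin{itemize}
\item We characterize the optimal excess cost within a factor $3.75$ for every plant, set of noise covariances, and uplink budget. The characterization is exact in the limits of small and large budgets (Theorem~\ref{thm:main}).
\item We bound the Fisher information of any interactive transcript of adaptively controlled plants. The bound holds for every fleet size and horizon (Lemma~\ref{lem:info}).
\item We derive the allocation rule (Theorem~\ref{thm:alloc}) and a protocol that implements it without knowing the dynamics or the covariances (Theorem~\ref{thm:upper}). A variant tolerates non-Gaussian noise with a larger universal constant.
\end{itemize}

Section~\ref{sec:model} defines the protocols, and Section~\ref{sec:alloc} solves the allocation problem. Section~\ref{sec:limit} shows that its value governs the optimal cost. Section~\ref{sec:examples} works out examples. Longer proofs are in Appendix~\ref{app}.

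\section{Federated LQR with a Bit-Limited Uplink}
\label{sec:model}

Each of $M$ clients operates a copy of the unknown system $x_{t+1}=Ax_t+Bu_t+w_t$, with $x_t\in\R^{n_x}$ and $u_t\in\R^{n_u}$. A stabilizing gain $K_0$ is given. We write $u_t=-K_0x_t+v_t$ and call $v_t$ the probing input, so that
\begin{equation}
x_{t+1}=\Theta z_t+w_t,\quad z_t=\begin{bmatrix}x_t\\ v_t\end{bmatrix},\quad \Theta=[A_0\ \ B],
\end{equation}
where $A_0=A-BK_0$. The model $\theta=\vect\Theta$ has dimension $d=n_x(n_x+n_u)$, and a gain has dimension $D=n_un_x$.

\begin{assumption}[Fleet]\label{ass:fleet}
The clients belong to finitely many classes with known membership. Class $j$ has $f_jM$ clients, where $f_j>0$. Its disturbances have law $\mathcal N(0,W_j)$ with unknown $W_j$. All disturbances are independent.
\end{assumption}

An \emph{instance} is a tuple $\vartheta=(\theta,\{W_j\})$ with $A_0$ Schur stable and all $W_j\succ0$. The instances form an open set.

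\begin{assumption}[Experiments]\label{ass:exp}
A client of class $j$ runs at most $T$ steps, divided into any number of rollouts that start at $x=0$. On every sample path its probing energy satisfies $\sum_t\|v_t\|^2\le\gamma_jT$, where $\gamma_j>0$ is given.
\end{assumption}

We number the steps of a client by $t=0,\dots,T-1$ and set $z_t=0$ for steps not taken. Since $A_0$ is stable, the Gram matrix $\widetilde Z=T^{-1}\sum_tz_tz_t^\top$ obeys
\begin{equation}
\|\widetilde Z\|\le C\Big(1+\frac1T\sum\nolimits_t\|w_t\|^2\Big)
\label{eq:energy}
\end{equation}
on every path. Thus no permitted experiment makes the state diverge. Here and below, $C$ denotes a constant independent of $M$ and $T$ that is uniform over the compact set of instances under consideration.

\paragraph*{Objective}
Let $Q,R\succ0$ be known and put $\bar W=\sum_jf_jW_j$. For a stabilizing $K$, let $\Sigma_K$ solve $\Sigma_K=\bar W+(A-BK)\Sigma_K(A-BK)^\top$. The fleet-averaged cost is $J(K)=\tr[(Q+K^\top RK)\Sigma_K]$, and we set $J(K)=\infty$ for other gains. Let $K^\star=K^\star(\theta)$ be the Riccati gain, $P$ the Riccati solution, and $\Psi=R+B^\top PB$. The map $K^\star(\cdot)$ is smooth, and the cost-difference identity~\cite{fazel} gives
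\begin{equation}
J(K)-J(K^\star)=\big\|\Psi^{1/2}(K-K^\star)\Sigma_K^{1/2}\big\|_{\rm F}^2
\label{eq:gap}
\end{equation}
for stabilizing $K$. We use the loss $\ell(K)=\min\{1,J(K)-J(K^\star)\}$. The truncation level does not affect any result.

Let $L\in\R^{D\times d}$ be the Jacobian at $\theta$ of
\begin{equation}
k(\theta')=\vect\big(\Psi^{1/2}K^\star(\theta')\Sigma_{K^\star}^{1/2}\big),
\label{eq:k}
\end{equation}
with $\Psi$ and $\Sigma_{K^\star}$ held at their values for $\vartheta$. A model error $\Delta$ then costs $\|L\Delta\|^2+O(\|\Delta\|^3)$.

\paragraph*{Protocols}
All parties share a random seed, and the downlink is free. At each of finitely many turns, the server calls on a client, chosen from the seed and the earlier messages. That client runs its plant for any number of further steps and then uploads a message. Its inputs and its message may be any causal functions of the seed, the earlier messages, its own past data, and private randomness. The server finally outputs a gain $\widehat K$ computed from the seed and the transcript $\Omega$ of all messages.

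A protocol \emph{uses $S$ bits} if $\Omega$ has at most $2^S$ possible values for each seed. This definition also charges for information conveyed by silence or timing. The scheme of~\cite{source} is such a protocol once its scalars have finite precision and its rollouts obey Assumption~\ref{ass:exp}.

\paragraph*{Optimal excess cost}
Fix $\beta>0$ and put $S=\lfloor\beta M\rfloor$. All limits are taken along an arbitrary sequence with
\begin{equation}
T\to\infty,\qquad M/\log T\to\infty.
\label{eq:regime}
\end{equation}
In particular, $T$ may grow arbitrarily slowly with $M$. Define
\begin{equation}
\cE^-(\beta)=\lim_{r\downarrow0}\ \liminf\ MT\,\inf\sup_{\|\vartheta'-\vartheta\|\le r}\E_{\vartheta'}\ell(\widehat K),
\end{equation}
where the infimum is over protocols that use $S$ bits and the loss is that of $\vartheta'$. Define $\cE^+(\beta)$ in the same way with $\limsup$.

\begin{problem}\label{prob}
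Determine $\cE^\pm(\beta)$ for every instance and budget. Find a protocol that attains it, including which clients transmit, how they probe, and what they send.
\end{problem}

\section{Personalized Bit Allocation}
\label{sec:alloc}

The stationary covariances of $z_t$ available to class $j$ form the compact convex set
\begin{equation}
\cZ_j=\{Z\succeq0: Z_{xx}=\Theta Z\Theta^\top+W_j,\ \tr Z_{vv}\le\gamma_j\}.
\end{equation}
The covariance $Z$ yields Fisher information $\cI_j(Z)=Z\otimes W_j^{-1}$ per step. White probing at half power gives an element $Z_j^\circ\succ0$ of $\cZ_j$.

A \emph{plan} is a finite list of groups of clients. Group $a$ has a class $j(a)$, a mass $m_a>0$, a covariance $Z_a\in\cZ_{j(a)}$, and a matrix $U_a\in\R^{d\times b_a}$ with orthonormal columns. Each of its clients will send one bit for each column of $U_a$. The plan is feasible if
\begin{equation}
\sum\nolimits_{a:j(a)=j}m_a\le f_j\ \ \text{for all }j,\qquad \sum\nolimits_am_ab_a\le\beta.
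\label{eq:feasible}
\end{equation}
With $\cI_a=\cI_{j(a)}(Z_a)$, its information matrix and its value are
\begin{align}
F&=\sum\nolimits_am_a\,\cI_a^{1/2}U_aU_a^\top\cI_a^{1/2},\\
\cV(F)&=\sup_{Y\in\R^{d\times D}}\big\{2\tr(LY)-\tr(Y^\top FY)\big\}.
\label{eq:value}
\end{align}
For $F\succ0$ we have $\cV(F)=\tr(LF^{-1}L^\top)$. Let $\cR(\beta)$, or $\cR_\vartheta(\beta)$, be the least value of a feasible plan.

For a symmetric matrix $G$ with eigenvalues $g_k$, write $\tr(G-\lambda)_+=\sum_k\max\{g_k-\lambda,0\}$. Put
\begin{equation}
h(Y,\lambda)=\sum\nolimits_jf_j\max_{Z\in\cZ_j}\tr\big(Y^\top\cI_j(Z)Y-\lambda\big)_+.
\label{eq:h}
\end{equation}

\begin{theorem}[Water-filling allocation]\label{thm:alloc}
For every $\beta>0$ an optimal plan exists, and
\begin{equation}
\cR(\beta)=\max_{Y,\ \lambda\ge0}\big\{2\tr(LY)-\lambda\beta-h(Y,\lambda)\big\}.
\label{eq:dual}
\end{equation}
Let $(Y,\lambda)$ be a maximizer. In every optimal plan, $Z_a$ attains the maximum for its class in~\eqref{eq:h}. The range of $U_a$ contains the eigenvectors of $\cI_a^{1/2}YY^\top\cI_a^{1/2}$ with eigenvalue above $\lambda$ and is orthogonal to those with eigenvalue below $\lambda$. Some optimal plan has $b_a\le D$ for all $a$.
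\end{theorem}

The proof is a duality argument of the kind used in optimal design~\cite{pukelsheim}. The matrix $Y$ selects the model directions that matter for control, and $\lambda$ is the price of a bit. Each client probes so as to maximize its surplus over that price. It sends a bit for each direction worth more than the price, and it stays silent if all directions are worth less.

To describe the two ends of the curve $\cR$, let $g(Y)=\max_{j,Z\in\cZ_j}\lambda_{\max}(Y^\top\cI_j(Z)Y)$ and define
\begin{align}
\cR_\infty&=\min_{Z_j\in\cZ_j}\cV\Big(\sum\nolimits_jf_j\cI_j(Z_j)\Big),\\
\Phi&=\max\{(\tr LY)^2: g(Y)\le1\}.
\end{align}

\begin{proposition}[Two regimes]\label{prop:regimes}
If $\beta\ge D$, then $\cR(\beta)=\cR_\infty$. If $\beta\le\min_jf_j$, then $\cR(\beta)=\Phi/\beta$.
\end{proposition}
\begin{proof}
The matrices in~\eqref{eq:h} have size $D$, so $h(Y,\lambda)\ge h(Y,0)-\lambda D$. Hence $\lambda=0$ is optimal in~\eqref{eq:dual} when $\beta\ge D$. The minimax theorem gives $\max_Y\{2\tr(LY)-h(Y,0)\}=\cR_\infty$.

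If $\beta\le\min_jf_j$, then
\[
\lambda\beta+h(Y,\lambda)\ge\lambda\beta+\beta(g(Y)-\lambda)_+\ge\beta g(Y),
\]
with equality at $\lambda=g(Y)$. Maximizing $2\tr(LY)-\beta g(Y)$ gives $\Phi/\beta$.
\end{proof}

\section{The Optimal Excess Cost}
\label{sec:limit}

Plans describe only stationary probing and linear statistics. Our main result shows that their value nevertheless determines what all protocols can achieve.

\begin{theorem}[Fundamental limit]\label{thm:main}
Under Assumptions~\ref{ass:fleet} and~\ref{ass:exp}, for every instance and every $\beta>0$,
\begin{equation}
\frac{\cR(\beta)}{1+2\ln2}\le\cE^-(\beta)\le\cE^+(\beta)\le\frac\pi2\,\cR(\beta).
\label{eq:main}
\end{equation}
Moreover,
\begin{equation}
\lim_{\beta\to0}\beta\,\cE^\pm(\beta)=\frac{\Phi}{2\ln2},\qquad
\lim_{\beta\to\infty}\cE^\pm(\beta)=\cR_\infty.
\label{eq:ends}
\end{equation}
The lower bound $\cR_\infty$ also holds for a server that sees all data and chooses all inputs.
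\end{theorem}

The two sides of~\eqref{eq:main} differ by a factor less than $3.75$, whatever the dimension, the stability margin, or the spread of the covariances. When bits are scarce, the optimal excess cost is $\Phi/(2\ln2\cdot ST)$ to leading order, and adding clients does not improve it. At $\beta=D$, Proposition~\ref{prop:regimes} gives $\cE^+(D)\le\frac\pi2\cR_\infty$. Thus $D$ bits per client, over the whole learning process, come within $\pi/2$ of centralized learning. This number depends neither on the target accuracy nor on the model dimension $d$.

\subsection{A Lower Bound for All Protocols}

The score of a controlled trajectory is a martingale with a random quadratic variation. We would like to charge its large eigendirections to the data and its small ones to the bits. Projecting on the final eigenvectors would destroy the martingale property, since they depend on the whole path. The next lemma makes the split causally. It is a continuous-time form of the construction in~\cite{cuculescu,randri}, in which continuity removes any loss in the constants.

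\begin{lemma}[Causal spectral splitting]\label{lem:split}
Let $\mathsf w$ be a standard Brownian motion. Let $\phi$ be a predictable, square-integrable matrix process that is constant on each interval $(t,t+1]$. Put $X=\int_0^T\phi\,\mathrm d\mathsf w$ and $G=\int_0^T\phi\phi^\top\mathrm ds$. For each $\lambda\ge0$ there are functions $X',X''$ of the paths of $\phi$ and $\mathsf w$ such that $X=X'+X''$ and, for every vector $y$,
\begin{equation}
\E e^{y^\top X'}\le e^{\lambda\|y\|^2/2},\qquad \E\|X''\|^2\le\E\tr(G-\lambda)_+.
\end{equation}
\end{lemma}
\begin{proof}
For $\lambda=0$ take $X'=0$. For $\lambda>0$, put $G_s=\int_0^s\phi\phi^\top$, $\tau_0=0$, and $\Pi_0=I$. Let $\tau_{k+1}$ be the first time $s\ge\tau_k$ at which the largest eigenvalue of $\Pi_kG_s\Pi_k$ equals $\lambda$. At that time choose measurably a corresponding unit eigenvector $e$, and set $\Pi_{k+1}=\Pi_k-ee^\top$. The $\Pi_k$ are decreasing orthogonal projections, so there are finitely many. The process $\Pi(s)=\Pi_k$ on $(\tau_k,\tau_{k+1}]$ is predictable.

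At $s=\tau_{k+1}$ we have $\Pi_kG_s\Pi_k=\Pi_{k+1}G_s\Pi_{k+1}+\lambda ee^\top$. By induction, for $s\in[\tau_k,\tau_{k+1}]$,
\begin{equation}
\int_0^s\Pi\,\mathrm dG\,\Pi=\Pi_kG_s\Pi_k+\lambda(I-\Pi_k)\preceq\lambda I.
\label{eq:bracket}
\end{equation}
Let $X'=\int_0^T\Pi\phi\,\mathrm d\mathsf w$, which is a finite sum of increments. Its quadratic variation is~\eqref{eq:bracket}, so the exponential supermartingale gives the first bound.

Let $\Pi_k$ be the projection in force at time $T$. Taking traces in~\eqref{eq:bracket} gives
\[
\int_0^T\tr[(I-\Pi)\,\mathrm dG]=\tr[(I-\Pi_k)(G-\lambda I)]\le\tr(G-\lambda)_+.
\]
The It\^o isometry for $X''=X-X'$ gives the second bound.
\end{proof}

Let $p_\theta$ be the law of the transcript given the seed. For client $i$ of class $j$, with Gram matrix $\widetilde Z_i$, put $G_i=Y^\top\cI_j(\widetilde Z_i)Y$.

\begin{lemma}[Information in a transcript]\label{lem:info}
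For every protocol that uses $S$ bits, every $Y$, and every $\lambda\ge0$, the quantity $\cJ=\E\|Y^\top\nabla_\theta\ln p_\theta(\Omega)\|^2$ satisfies
\begin{equation}
\sqrt{\frac{\cJ}{T}}\le\sqrt{2\ln2\cdot\lambda S}+\Big(\sum\nolimits_{i=1}^M\E\tr(G_i-\lambda)_+\Big)^{1/2}.
\label{eq:info}
\end{equation}
\end{lemma}

The two terms in~\eqref{eq:info} correspond to the two penalties in~\eqref{eq:dual}. We show in the appendix that every $\widetilde Z_i$ is dominated, up to a vanishing error, by an element of $\cZ_j$. The van Trees argument~\cite{gill} then gives the following bound.

\begin{theorem}[Converse]\label{thm:lower}
For every $Y\ne0$ and $\lambda\ge0$,
\begin{equation}
\cE^-(\beta)\ge\frac{(\tr LY)^2}{\big(\sqrt{2\ln2\cdot\lambda\beta}+\sqrt{h(Y,\lambda)}\big)^2}.
\label{eq:lower}
\end{equation}
This holds even if the $W_j$ are known. For $\lambda=0$ it holds without any communication limit.
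\end{theorem}

\subsection{A Matching Protocol}

A \emph{quantizer} $q$ divides $\R$ into finitely many intervals, at least two, and maps each to its centroid under $\mathcal N(0,1)$. For $\chi\sim\mathcal N(0,1)$, let $H_q$ be the entropy of $q(\chi)$ in bits and let
\[
\kappa_q=\E q(\chi)^2=\E[\chi q(\chi)].
\]
The sign quantizer has $H_q=1$ and $\kappa_q=2/\pi$.

Algorithm~\ref{alg} is given a compact set $\cP$ that contains the true instance. A small fraction of the fleet first produces an estimate $\widehat\vartheta$, and hats denote quantities evaluated there. The server selects a nearly optimal plan for $\widehat\vartheta$. Each covariance $Z_a$ is realized by a law $v_t=\Gamma_ax_t+\nu_t$ with independent $\nu_t\sim\mathcal N(0,\Lambda_a)$.

For each column $e$ of $U_a$, a client of group $a$ and class $j$ computes
\begin{align}
g_t&=T^{-1/2}\big(z_t^\top\otimes\widehat W_j^{-1/2}\big)\widehat\cI_a^{-1/2}e,\notag\\
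\xi&=\sum\nolimits_tc_t\,g_t^\top\widehat W_j^{-1/2}(x_{t+1}-\widehat\Theta z_t)\notag\\
&\qquad+\Big(1-\sum\nolimits_t\|g_t\|^2\Big)_+^{1/2}\chi.
\label{eq:xi}
\end{align}
Here $\chi$ is a fresh private standard normal variable, and the weights $c_t\in[0,1]$ are defined by $\sum_{s\le t}c_s^2\|g_s\|^2=\min\{1,\sum_{s\le t}\|g_s\|^2\}$. Without the weights and the last term, $\xi$ is a coordinate of the whitened score. With them it is exactly standard normal under $\widehat\vartheta$. This removes a quantization bias that could dominate when $M\gg T$.

Let $\bar q_a\in\R^{b_a}$ be the average of the vectors $q(\xi)$ over group $a$. The server computes
\begin{equation}
\theta^+=\widehat\theta+\frac{\widehat F^{-1}}{\kappa_q\sqrt T}\sum\nolimits_am_a\widehat\cI_a^{1/2}U_a\bar q_a.
\label{eq:update}
\end{equation}

\begin{algorithm}[t]
\small
\caption{Federated LQR with water-filling bit allocation}
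\label{alg}
\begin{algorithmic}[1]
\Require compact set $\cP$; budget $S$; quantizer $q$; slack $\eta>0$.
\State \textbf{Calibration:} compute $\widehat\vartheta\in\cP$ as in Lemma~\ref{lem:pilot}.
\State Select a plan for $\widehat\vartheta$ at budget $\beta/H_q$ as in Lemma~\ref{lem:plan}. Assign $\lfloor m_aM\rfloor$ unused clients to each group $a$.
\ForAll{assigned clients}
\State Run one rollout of $T$ steps with $v_t=\Gamma_ax_t+\nu_t$. Once this would exceed the energy cap, use $v_t=0$ to the end.
\State For each column of $U_a$, upload the cell of $q$ that contains~\eqref{eq:xi}.
\EndFor
\State Charge $-\log_2\Pr(\chi\in\text{cell})$ bits per symbol. As soon as the total exceeds $(1-\eta/2)S$, halt and return $K^\star(\widehat\theta)$.
\State \Return $K^\star(\theta^+)$, with $\theta^+$ from~\eqref{eq:update}.
\end{algorithmic}
\end{algorithm}

If $K_0$ does not stabilize the estimated model, the server returns $K_0$. With the sign quantizer, every symbol is one plain bit and the halting rule is never invoked.

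\begin{theorem}[Achievability]\label{thm:upper}
Let $\cP$ be a compact set of instances, let $q$ be a quantizer, and let $\beta,\epsilon>0$. For a suitable slack and suitable plans, Algorithm~\ref{alg} obeys Assumption~\ref{ass:exp}, uses $S$ bits for all large $M$, and satisfies
\begin{equation}
\limsup\ \sup_{\vartheta\in\cP}\Big[MT\,\E_\vartheta\ell(\widehat K)-\frac{\cR_\vartheta(\beta/H_q)}{\kappa_q}\Big]\le\epsilon.
\label{eq:upper}
\end{equation}
The gain $\widehat K$ is stabilizing with probability $1-O((MT)^{-2})$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $(Y,\lambda)$ maximize~\eqref{eq:dual}, and put $N=\lambda\beta+h(Y,\lambda)$. If $Y=0$, then $\cR(\beta)=0$ and the lower bound is trivial. Otherwise $\cR(\beta)=2\tr(LY)-N\le(\tr LY)^2/N$. By Cauchy--Schwarz, the denominator in~\eqref{eq:lower} is at most $(1+2\ln2)N$. This proves the lower bound in~\eqref{eq:main}. Taking instead $\lambda=0$ or $\lambda=g(Y)$ and optimizing over $Y$ gives
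\[
\cE^-(\beta)\ge\max\{\cR_\infty,\ \Phi/(2\ln2\cdot\beta)\}.
\]

The value $\cR_\vartheta$ is continuous in $\vartheta$ by Lemma~\ref{lem:plan}. Theorem~\ref{thm:upper} therefore gives $\cE^+(\beta)\le\cR(\beta/H_q)/\kappa_q$ for every $q$. The sign quantizer completes~\eqref{eq:main}. For $\beta\ge DH_q$ the bound equals $\cR_\infty/\kappa_q$, and fine quantizers have $\kappa_q$ arbitrarily close to one. This proves the second limit in~\eqref{eq:ends}.

For $\beta\le H_q\min_jf_j$ the bound equals $\Phi H_q/(\kappa_q\beta)$. Take a single threshold $c$, with Gaussian tail probability $p$ and density $\varphi(c)$. As $c\to\infty$,
\[
\kappa_q=\frac{\varphi(c)^2}{p(1-p)}\sim c^2p,\qquad H_q\sim p\log_2\frac1p\sim\frac{c^2p}{2\ln2}.
\]
This proves the first limit.
\end{proof}

\subsection{The Case of Non-Gaussian Noise}

Exact normality of~\eqref{eq:xi} requires Gaussian disturbances. An unbiased one-bit code removes this requirement.

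\begin{proposition}[Unknown noise laws]\label{prop:nongauss}
Replace the Gaussian laws in Assumption~\ref{ass:fleet} by unknown laws with mean zero, covariances $W_j$, and a fixed bound on $\E\|w_t\|^{16}$. For every compact $\cP$ and $\beta,\epsilon>0$, some protocol with $S$ bits satisfies
\[
\limsup\ \sup\big[MT\,\E\ell(\widehat K)-4.2\,\cR_\vartheta(\beta)\big]\le\epsilon,
\]
where the supremum is over $\vartheta\in\cP$ and all such laws.
\end{proposition}

When the moment bound admits the Gaussian laws, Theorem~\ref{thm:lower} applies to this larger family. Hence $\cR(\beta)$ also gives its minimax excess cost up to universal constants.

\section{Closed-Form Examples}
\label{sec:examples}

Let $A=K_0=0$ and $B=Q=R=I_n$, so that $D=n^2$. Then $P=I$, $\Psi=2I$, and $K^\star$ changes by $\Delta_A/2$ to first order. If $\bar W=\bar\alpha I$, it follows that $L\Delta=\sqrt{\bar\alpha/2}\,\vect\Delta_A$.

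\begin{proposition}[Scaled noise]\label{prop:example}
For this plant with $W_j=\alpha_jI$, we have $\cR(\beta)=\bar\alpha D^2/(2\mathcal W)$, where
\begin{equation}
\mathcal W=\max_{\substack{0\le b_j\le D\\ \sum_jf_jb_j\le\beta}}\ \sum\nolimits_jf_j\Big(b_j+\frac{\gamma_j}{\alpha_j}\min\{b_j,n\}\Big).
\label{eq:example}
\end{equation}
\end{proposition}
\begin{proof}
Here $Z_{xx}=Z_{vv}+\alpha_jI$. Per unit mass, a group of class $j$ with $b$ bits contributes to the trace of the $A$-block of $F$ at most the sum of the $\min\{b,D\}$ largest eigenvalues of $(I+Z_{vv}/\alpha_j)\otimes I_n$. This sum is at most $\min\{b,D\}+\min\{b,n\}\gamma_j/\alpha_j$. By concavity in $b$, the trace is at most $\mathcal W$. Taking $Y$ proportional to $L^\top$ in~\eqref{eq:value} gives the lower bound.

Conversely, take $Z_{vv}=\gamma_je_ke_k^\top$ and $Z_{xv}=0$, so that $\cI_j(Z)$ is diagonal. Report $b_j$ coordinates of $A$, those of column $k$ first, and mix adjacent integers if $b_j$ is fractional. Averaging over row and column permutations gives $F=(\mathcal W/D)\diag(I_D,0)$, which attains the bound.
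\end{proof}

\paragraph*{Order $D$ bits are necessary}
For one class with $\gamma=\alpha$, \eqref{eq:example} gives $\cR(\beta)\ge D\cR_\infty/(2\beta)$. By Theorem~\ref{thm:main}, every protocol with a bounded number of bits per client loses a factor of order $D$ against centralized learning.

\paragraph*{Quiet clients come first}
Take two equal classes with noise scales $\alpha<1$ and $1$, with $\gamma_j=1$ and $\beta=1/2$. The optimum gives all bits to the quiet class and has $\mathcal W=(1+1/\alpha)/2$. Imposing the proportional rule $b_j\propto\alpha_j$ of~\cite{source} limits the sum in~\eqref{eq:example} to $3/2$. It therefore raises the value of the best plan by a factor of at least $1/(3\alpha)$.

\begin{remark}[Why the rules differ]
There is no conflict with~\cite{source}, where the aggregation weights are fixed and noisy clients must be sampled more to control their contribution. Once the weights are free, the scale of the noise matters only relative to the probing power. For any plant with $W_j=\alpha_jW_0$, the set $\cI_j(\cZ_j)$ depends on $j$ only through $\gamma_j/\alpha_j$, and it grows with this ratio. If $\gamma_j\propto\alpha_j$, all clients are equally informative and uniform allocation across classes is optimal.
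\end{remark}

\paragraph*{Heterogeneity can help without bound}
Take $n=2$, $\gamma_j=1$, $\beta\le1$, and two equal classes with $W_1=\diag(1,\alpha)$ and $W_2=\diag(\alpha,1)$. Let each class report the two entries in its quiet row of $A$, with mass $\beta/4$ per entry and probing as above. This plan gives $\cR(\beta)\le8\bar\alpha\alpha/\beta$. The homogeneous fleet with the same $\bar W$ has the same objective, but $\cR(\beta)\ge8\bar\alpha/(3\beta)$ by~\eqref{eq:example}. The ratio of the optimal excess costs thus tends to zero with $\alpha$.

\paragraph*{The two ends do not determine the curve}
Take noise scales $\alpha$ and $1$, with $f_1=\alpha^2$, $\gamma_j=1$, and $\beta=1$. As $\alpha\to0$, we have $\Phi\to0$ and $\cR_\infty\le D/2$, whereas $\cR(1)\to D^2/4$. The centralized bound and the bound on information per bit therefore both miss the optimal cost by a factor of order at least $D$. The intermediate values of $\lambda$ in Lemma~\ref{lem:info} recover it.

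\section{Conclusion}

The value of one allocation problem determines, within a universal factor, the excess cost that a heterogeneous fleet can reach with a given uplink budget. Additional rounds and adaptive nonlinear probing improve on one calibrated round of sign bits by less than a factor $3.75$. The optimal constant is known exactly in the limits of scarce and plentiful bits.

Three questions remain. We have not found the exact constant at intermediate budgets. Our guarantees are asymptotic and do not quantify how large $M$ and $T$ must be. Finally, evaluating~\eqref{eq:h} requires maximizing a convex function, and we do not claim that an optimal plan can be computed in polynomial time.

\appendices
\section{Proofs}
\label{app}

\subsection{Allocation}

\begin{proof}[Proof of Theorem~\ref{thm:alloc}]
For class $j$, consider all pairs $(\cI_j(Z)^{1/2}UU^\top\cI_j(Z)^{1/2},\,b)$, where $Z\in\cZ_j$ and $U$ has $b\ge0$ orthonormal columns. They form a compact set that contains zero. Under the first constraint in~\eqref{eq:feasible}, the pairs $(F,\sum_am_ab_a)$ fill the $f_j$-weighted sum of the convex hulls of these sets. Hence the feasible matrices $F$ form a compact convex set, on which the lower semicontinuous function $\cV$ attains its minimum. The minimax theorem gives
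\[
\cR(\beta)=\sup_Y\Big\{2\tr(LY)-\max_F\tr(Y^\top FY)\Big\}.
\]
Using $Z_j^\circ$, some feasible $F$ is positive definite, so the supremum is attained.

The empty plan satisfies the bit constraint strictly, so Lagrange duality applies to the inner maximum. For $\lambda\ge0$,
\[
\max_{b,U}\tr\big[U^\top(\cI^{1/2}YY^\top\cI^{1/2}-\lambda I)U\big]=\tr(Y^\top\cI Y-\lambda)_+,
\]
and the maximizers are the matrices $U$ described in the theorem. Thus $\max_F\tr(Y^\top FY)=\min_{\lambda\ge0}\{\lambda\beta+h(Y,\lambda)\}$, which proves~\eqref{eq:dual}.

For an optimal plan and a maximizer $(Y,\lambda)$,
\begin{align*}
\cR(\beta)&\ge2\tr(LY)-\tr(Y^\top FY)\\
&\ge2\tr(LY)-\lambda\beta-h(Y,\lambda)=\cR(\beta).
\end{align*}
Equality in the second step forces the stated properties of $Z_a$ and $U_a$. Equality in the first gives $FY=L^\top$. Replace $U_a$ by an orthonormal basis of the range of $U_aU_a^\top\cI_a^{1/2}Y$, which has dimension at most $\min\{b_a,D\}$. This leaves $FY$ unchanged, and hence also $\cV(F)=\tr(LY)$.
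\end{proof}

\subsection{Converse}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
It suffices to prove the bound for a fixed seed. Minkowski's inequality then permits averaging over seeds. Represent the disturbances of each client as $W_j^{1/2}$ times the unit increments of its own Brownian motion. By the \emph{randomness} of a client we mean this motion together with its private randomness.

\emph{Factorization.} Let $\omega$ be a transcript of positive probability. The \emph{replay} of client $i$ runs that client alone, supplies the earlier messages from $\omega$ at each of its turns, and stops when one of its own messages differs from $\omega$. Let $E_i(\omega)$ be the event that no such difference occurs. This event depends only on the randomness of client $i$, and
\[
\{\Omega=\omega\}=\bigcap\nolimits_iE_i(\omega),\qquad p_\theta(\omega)=\prod\nolimits_i\Pr(E_i(\omega)).
\]
The replay obeys Assumption~\ref{ass:exp}, since it is an initial part of the actual run on the event $\bigcap_{k\ne i}E_k(\omega)$.

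For one client, the likelihood ratio of $\theta+\Delta$ to $\theta$ is
\[
\exp\Big(\Delta^\top\sigma-\frac T2\Delta^\top\cI_j(\widetilde Z)\Delta\Big),\quad \sigma=\sum\nolimits_tz_t\otimes W_j^{-1}w_t.
\]
It is positive, so the support of $p_\theta$ does not depend on $\theta$. By~\eqref{eq:energy}, $\|\sigma\|$ has an exponential moment, so we may differentiate under the expectation. Let $X_i=T^{-1/2}Y^\top\sigma_i$ in the actual run, and let $X_i(\omega)$ be the same quantity in the replay. They agree on $\{\Omega=\omega\}$, and therefore
\begin{align*}
T^{-1/2}Y^\top\nabla_\theta\ln p_\theta(\omega)&=\sum\nolimits_i\E[X_i(\omega)\mid E_i(\omega)]\\
&=\sum\nolimits_i\E[X_i\mid\Omega=\omega].
\end{align*}
The $X_i$ are conditionally independent given $\Omega$. For $i\ne k$ this gives $\E\langle\E[X_i|\Omega],\E[X_k|\Omega]\rangle=\E\langle X_i,X_k\rangle$. The last expression vanishes: when all plant steps are listed in order of execution, $X_i$ and $X_k$ are sums of martingale differences at distinct steps. Hence
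\begin{equation}
\cJ/T=\sum\nolimits_i\E\big\|\E[X_i\mid\Omega]\big\|^2.
\label{eq:additive}
\end{equation}

\emph{Splitting.} Apply Lemma~\ref{lem:split} with $\phi=T^{-1/2}Y^\top(z_t\otimes W_j^{-1/2})$ on $(t,t+1]$. It applies to each replay. It also applies to the actual run, conditionally on the randomness of the other clients. The split is a function of the path, so the two versions agree on $\{\Omega=\omega\}$.

For any event $E$, Jensen's inequality gives
\[
y^\top\E[X'\mid E]\le\lambda\|y\|^2/2+\ln(1/\Pr(E)).
\]
Optimizing over $y$ yields $\|\E[X'\mid E]\|^2\le2\lambda\ln(1/\Pr(E))$. Apply this to each replay with $E=E_i(\omega)$ and sum over clients:
\[
\sum\nolimits_i\big\|\E[X_i'\mid\Omega=\omega]\big\|^2\le2\lambda\ln\frac1{p_\theta(\omega)}.
\]
The mean of the right side is $2\lambda$ times the entropy of $\Omega$ in nats, which is at most $2\lambda S\ln2$. In the actual run,
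\[
\E\big\|\E[X_i''\mid\Omega]\big\|^2\le\E\|X_i''\|^2\le\E\tr(G_i-\lambda)_+.
\]
Minkowski's inequality in~\eqref{eq:additive} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Keep the $W_j$ fixed, and let the true parameter $\theta'$ satisfy $\|\theta'-\theta\|\le r$ for a small $r$. The sets $\cZ_j$ are those of $\vartheta$.

\emph{Step 1: domination of the Gram matrices.} Each $x_t$ equals zero or $\Theta'z_{t-1}+w_{t-1}$. Hence $\widetilde Z_{xx}\preceq\Theta\widetilde Z\Theta^\top+W_j+N$, where
\begin{align*}
N={}&\Theta'\widetilde Z\Theta'^\top-\Theta\widetilde Z\Theta^\top\\
&+\frac1T\sum_{t<T}\big(w_tw_t^\top-W_j+\Theta'z_tw_t^\top+w_tz_t^\top\Theta'^\top\big).
\end{align*}
The sum is a martingale. By~\eqref{eq:energy}, the variable $\zeta=\|N\|/\lambda_{\min}(W_j)$ satisfies $\E\zeta\le C(r+T^{-1/2})$ for every protocol.

Put $Z'=\widetilde Z/(1+\zeta)$. Then $V=\Theta Z'\Theta^\top+W_j-Z'_{xx}\succeq0$. Let $X\succeq0$ solve $X=A_0XA_0^\top+V$. The matrix $Z=Z'+\diag(X,0)$ belongs to $\cZ_j$, and $\widetilde Z\preceq(1+\zeta)Z$. The function $\tr(\,\cdot-\lambda)_+$ is monotone and Lipschitz, and $\cZ_j$ is bounded. Lemma~\ref{lem:info} therefore gives, uniformly in $\theta'$,
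\begin{equation}
\sqrt{\frac{\cJ}{MT}}\le\sqrt{2\ln2\cdot\lambda\beta}+\sqrt{h(Y,\lambda)+C(r+T^{-1/2})}.
\label{eq:Jbound}
\end{equation}
If the server sees all data, then $\cJ=T\sum_i\E\tr G_i$. In that case~\eqref{eq:Jbound} still holds for $\lambda=0$.

\emph{Step 2: reduction to squared error.} Let $\|K\|_\star=\|\Psi^{1/2}K\Sigma_{K^\star}^{1/2}\|_{\rm F}$, with the weights of $\vartheta$, and fix $\epsilon\in(0,1)$. There is $r_0>0$ such that, for all small $r$ and all $K$, the loss at $\theta'$ satisfies
\[
\ell(K)\ge(1-\epsilon)\min\{\|K-K^\star(\theta')\|_\star^2,\ r_0^2\}.
\]
Near $K^\star(\theta')$ this follows from~\eqref{eq:gap} and continuity. Elsewhere~\eqref{eq:gap} is bounded away from zero, because $\Psi\succeq R$ and $\Sigma_K\succeq\bar W$.

For small $r$, the $\|\cdot\|_\star$-ball of radius $r_0/2$ about $K^\star(\theta)$ contains every $K^\star(\theta')$. Project $\widehat K$ onto this ball, and let $\widetilde k$ be the result in the coordinates of~\eqref{eq:k}. Then $\ell(\widehat K)\ge(1-\epsilon)\|\widetilde k-k(\theta')\|^2$.

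\emph{Step 3: van Trees.} Let $\theta'=\theta+Yy$. Give $y\in\R^D$ a smooth, compactly supported density $\varpi$ with finite Fisher information $C_r$ and with $\|Yy\|\le r$ on its support. Integration by parts gives
\begin{align*}
\E\big\langle\widetilde k-k(\theta'),\nabla_y\ln(\varpi\,p_{\theta'})\big\rangle&=\E\operatorname{div}_yk(\theta+Yy)\\
&=\tr(LY)+O(r).
\end{align*}
The score has conditional mean zero, so Cauchy--Schwarz yields
\[
\E\|\widetilde k-k(\theta')\|^2\ge\frac{(\tr(LY)+O(r))^2}{\sup_{\theta'}\cJ+C_r}.
\]
Insert~\eqref{eq:Jbound} and multiply by $MT$. Take the limit~\eqref{eq:regime}, then let $r\to0$ and $\epsilon\to0$.
\end{proof}

\subsection{Achievability}

We use one standard moment bound. Consider a stable linear system started at zero, whose input is a linear state feedback plus independent noise. Suppose that all noises are i.i.d., centered, and bounded in $L^{16}$. Let $\widetilde C$ be the time average of $\psi_t\psi_t^\top$, where $\psi_t=(x_{t+1},z_t)$. Then
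\begin{equation}
\E\|\widetilde C-\E\widetilde C\|^8\le CT^{-4},
\label{eq:moments}
\end{equation}
and $\E\widetilde C$ is within $O(1/T)$ of its stationary value. To see this, write the closed loop as $x_{t+1}=\bar Ax_t+e_t$. Then
\begin{multline*}
T(\widetilde C_{xx}-\bar A\widetilde C_{xx}\bar A^\top)\\
=\sum\nolimits_t(e_te_t^\top+\bar Ax_te_t^\top+e_tx_t^\top\bar A^\top)-x_Tx_T^\top.
\end{multline*}
The states are bounded in $L^{16}$, so Burkholder's inequality~\cite{hall} bounds the centered right side by $C\sqrt T$ in $L^8$. The Lyapunov operator on the left has a bounded inverse. The other blocks of $\widetilde C$ are affine in $\widetilde C_{xx}$ and in martingale averages of the same kind.

\begin{lemma}[Calibration]\label{lem:pilot}
Fix $\eta>0$. For all large $M$, a fraction $\eta$ of each class and $\eta S/4$ bits suffice to compute $\widehat\vartheta\in\cP$ with
\[
\sup_{\vartheta\in\cP}\E\|\widehat\vartheta-\vartheta\|^4\le C(MT)^{-2}.
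\]
This also holds for the noise laws of Proposition~\ref{prop:nongauss}.
\end{lemma}
\begin{proof}
We first give an unbiased one-bit code for a real number $s$. Draw a standard Cauchy threshold $\tau$ from the seed, send $\mathbf 1\{s>\tau\}$, and decode
\begin{equation}
\check s=\pi(1+\tau^2)\big(\mathbf 1\{s>\tau\}-\mathbf 1\{0>\tau\}\big).
\label{eq:cauchy}
\end{equation}
Integration over $\tau$ gives
\begin{equation}
\E\check s=s,\quad \E\check s^2=\pi\Big(|s|+\frac{|s|^3}3\Big),\quad |\check s|\le\pi(1+s^2).
\label{eq:code}
\end{equation}

Calibration clients of class $j$ run one rollout in which the entries of $v_t$ are independent and equal to $\pm\sqrt{\gamma_j/n_u}$ with equal probability. Let $C^j(\vartheta)=\E\widetilde C$, and use the subscript $+$ for the block of $x_{t+1}$. For every $T\ge2$ we have $C^j_{zz}\succeq C^{-1}I$, and exactly
\[
\Theta=C^j_{+z}(C^j_{zz})^{-1},\qquad W_j=C^j_{++}-\Theta C^j_{zz}\Theta^\top.
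\]
Thus $\vartheta\in\cP$ is a Lipschitz function of $\{C^j(\vartheta)\}$, uniformly in $T$.

One client per class sends its matrix $\widetilde C$, with entries clipped to a known interval containing all possible means and rounded to multiples of $1/T$. This costs $O(\log T)=o(M)$ bits. For each entry, with reported value $\bar c$, take $n=\lfloor\eta'M\rfloor$ further clients. Here $\eta'>0$ is small enough to meet both limits in the statement. A client whose own entry is $c$ encodes $s=\sqrt T(c-\bar c)$ by~\eqref{eq:cauchy}, with its own threshold. The server adds $T^{-1/2}$ times the average decoded value to $\bar c$.

By~\eqref{eq:moments}, $s$ is bounded in $L^8$, so $\check s$ is bounded in $L^4$. Given $\bar c$, the decoded values are i.i.d. and the resulting estimate is unbiased. Its error therefore has fourth moment at most $C(nT)^{-2}$. Let $\widehat\vartheta\in\cP$ minimize the distance from $\{C^j(\cdot)\}$ to these estimates. The triangle inequality and the Lipschitz property finish the proof.
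\end{proof}

\begin{lemma}[Locally valid plans]\label{lem:plan}
Fix $\beta,\epsilon>0$ and an instance $\vartheta_0$. There are $\eta>0$, a closed ball of instances about $\vartheta_0$, and a fixed list $(j(a),m_a,\Gamma_a,\Lambda_a,U_a)$ with the following properties at every $\vartheta$ in the ball.
\begin{enumerate}
\item[(i)] Each law $v_t=\Gamma_ax_t+\nu_t$ is stabilizing. Its stationary covariance satisfies $Z_a\succ0$ and $\tr(Z_a)_{vv}<\gamma_{j(a)}$.
\item[(ii)] The constraints~\eqref{eq:feasible} hold with their right sides multiplied by $1-\eta$.
\item[(iii)] $F\succ0$ and $\tr(LF^{-1}L^\top)\le\cR_\vartheta(\beta)+\epsilon$.
\end{enumerate}
Moreover, $\cR_\vartheta(\beta)$ is continuous in $\vartheta$.
\end{lemma}
\begin{proof}
Start from an optimal plan at $\vartheta_0$. Mix in a small multiple of a plan with positive definite information, and multiply all masses by $1-\eta$. Since $\cV$ is decreasing and homogeneous of degree $-1$, the increase in value can be made arbitrarily small. Next move each $Z_a$ slightly toward $Z_{j(a)}^\circ$. This gives $Z_a\succ0$ and strict slack in the power constraint. Since $\cV$ is continuous at $F\succ0$, we can keep the value below $\cR_{\vartheta_0}(\beta)+\epsilon/2$.

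For $Z=Z_a$, put $\Gamma_a=Z_{vx}Z_{xx}^{-1}$ and $\Lambda_a=Z_{vv}-\Gamma_aZ_{xx}\Gamma_a^\top\succ0$. With $\bar A=A_0+B\Gamma_a$, the equation defining $\cZ_j$ reads
\[
Z_{xx}=\bar AZ_{xx}\bar A^\top+B\Lambda_aB^\top+W_j.
\]
Hence $\bar A$ is stable and the stationary covariance is $Z_a$. With the list fixed, the covariances and the value are continuous in $\vartheta$. This gives (i) and (ii) near $\vartheta_0$. Since $\epsilon$ is arbitrary, it also shows that $\cR_\vartheta(\beta)$ is upper semicontinuous.

The sets $\cZ_j$ are locally bounded and have a closed graph in $\vartheta$, so $h(Y,\lambda)$ is upper semicontinuous in $\vartheta$. By~\eqref{eq:dual}, $\cR_\vartheta(\beta)$ is a supremum of lower semicontinuous functions. It is therefore continuous, and (iii) holds on a smaller ball.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:plan} at budget $\beta/H_q$. Choose finitely many of its balls whose concentric open halves cover $\cP$, and let $\eta$ be the smallest of their slacks. The server uses a list whose half-ball contains $\widehat\vartheta$. Write $\kappa=\kappa_q$. All estimates below are uniform over $\cP$.

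\emph{Step 1: resources.} The energy caps hold by construction, and property (ii) leaves enough clients for calibration. Given the calibration messages, the possible symbol sequences of the main round form a prefix-free set. Each is charged at most $(1-\eta/2)S+O(1)$ bits. Their probabilities under independent Gaussian cells sum to at most one, so there are at most $2^{(1-\eta/2)S+O(1)}$ of them. Including calibration, there are at most $2^S$ transcripts for large $M$.

\emph{Step 2: one client.} Put $\delta=\vartheta-\widehat\vartheta$ and $\cG=\{\sqrt T\|\delta\|\le M^{-1/8}\}$. Lemma~\ref{lem:pilot} gives $\Pr(\cG^c)\le CM^{-3/2}$. Condition on a calibration outcome in $\cG$. For large $M$, the selected ball contains the segment from $\widehat\vartheta$ to $\vartheta$. Let $\xi\in\R^{b_a}$ collect the statistics of one client in group $a$.

First suppose that the client's data are generated by $\widehat\vartheta$. The whitened residuals in~\eqref{eq:xi} are then independent standard normal vectors. Each coordinate of $\xi$ is a sum of conditionally Gaussian increments whose conditional variances add up to exactly one. The complex exponential martingale shows that its characteristic function is $e^{-u^2/2}$. In particular,
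\begin{equation}
\E_{\widehat\vartheta}\,q(\xi)=0.
\label{eq:centered}
\end{equation}

By~\eqref{eq:moments} and property (i), the energy cap is reached with probability $o(1)$. Together with the uniform integrability supplied by~\eqref{eq:energy}, this gives $\widetilde Z-Z_a(\widehat\vartheta)\to0$ in $L^1$. Let $\dot l=(\sigma,\dot l_W)$ be the score for $(\theta,\{W_j\})$ at $\widehat\vartheta$. Each coordinate of $\xi-T^{-1/2}U_a^\top\widehat\cI_a^{-1/2}\sigma$ has second moment at most $\E|\sum_t\|g_t\|^2-1|$, which tends to zero.

The increments of $\sigma$ are odd in $w_t$, and those of $\dot l_W$ are even, so they are conditionally uncorrelated. For the trajectory without the cap, all these increments have bounded fourth moments. The martingale central limit theorem~\cite{hall} thus applies along any subsequence on which the list is fixed and $\widehat\vartheta$ converges. It shows that $T^{-1/2}\widehat\cI_a^{-1/2}\sigma$ is asymptotically standard normal and independent of $T^{-1/2}\dot l_W$. The function $q$ is bounded and almost everywhere continuous, and $\dot l/\sqrt T$ is bounded in $L^2$. By compactness we obtain, uniformly in $\widehat\vartheta$,
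\begin{align*}
T^{-1/2}\,\E_{\widehat\vartheta}[q(\xi)\dot l^\top]&=\kappa\,[\,U_a^\top\widehat\cI_a^{1/2}\ \ 0\,]+o(1),\\
\E_{\widehat\vartheta}[q(\xi)q(\xi)^\top]&=\kappa I+o(1).
\end{align*}

Now move the data law from $\widehat\vartheta$ to $\vartheta$, keeping the controller and encoder fixed. Along the segment, the second derivative of the density is the density times $(\delta^\top\dot l)^2+\delta^\top\ddot l\delta$, where $\ddot l$ is the Hessian of the log-likelihood. By~\eqref{eq:energy}, its $L^1$ norm is at most $CT\|\delta\|^2$. Likewise, the two laws differ by at most $C\sqrt T\|\delta\|=o(1)$ in total variation. Taylor's formula and~\eqref{eq:centered} give
\begin{equation}
\begin{aligned}
\E_\vartheta q(\xi)&=\kappa\sqrt T\,U_a^\top\widehat\cI_a^{1/2}(\theta-\widehat\theta)+o(\sqrt T\|\delta\|),\\
\operatorname{Cov}_\vartheta q(\xi)&=\kappa I+o(1).
\end{aligned}
\label{eq:oneclient}
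\end{equation}

\emph{Step 3: aggregation.} Define $\theta^+$ from all the symbols, whether or not the server halts. Given the calibration, the clients are independent. On $\cG$, equations~\eqref{eq:update} and~\eqref{eq:oneclient} show that $\theta^+$ has conditional mean $\theta+o(\|\delta\|)$ and conditional covariance $(\widehat F^{-1}+o(1))/(\kappa MT)$. We have $\E\|\delta\|^2\le C/(MT)$, and $\widehat F=F+o(1)$ on $\cG$. Property (iii) therefore gives
\begin{equation}
MT\,\E\big[\|L(\theta^+-\theta)\|^2\mathbf 1_\cG\big]\le\frac{\cR_\vartheta(\beta/H_q)+\epsilon}{\kappa}+o(1).
\label{eq:risk}
\end{equation}
By~\eqref{eq:gap} and $\ell\le1$, a model error $\Delta$ of any size yields
\begin{equation}
\ell\le\min\{\|L\Delta\|^2+C\|\Delta\|^3,\ C\|\Delta\|^2\}.
\label{eq:lossbound}
\end{equation}
Since $q$ is bounded, $\|\theta^+-\widehat\theta\|\le C/\sqrt T$ always. On $\cG$ the cubic term is thus at most $C\|\Delta\|^2/\sqrt T$, and its mean is $o(1/(MT))$.

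\emph{Step 4: exceptional events.} On $\cG$, the cell probabilities converge to their Gaussian values, so the expected total charge is at most $(1-\eta+o(1))S$. By Hoeffding's inequality, the server halts with conditional probability at most $e^{-M/C}$. Let $\mathcal B$ be the union of $\cG^c$ and the halting event. Then $\Pr(\mathcal B)\le CM^{-3/2}$, and~\eqref{eq:lossbound} gives
\[
\E[\ell\,\mathbf 1_{\mathcal B}]\le C\sqrt{\E\|\delta\|^4\Pr(\mathcal B)}+\frac{C\Pr(\mathcal B)}T=o\Big(\frac1{MT}\Big).
\]
Together with~\eqref{eq:risk}, this proves~\eqref{eq:upper} after replacing $\epsilon$ by $\kappa\epsilon$.

Finally, the model used by the server is within $\|\delta\|+C/\sqrt T$ of $\theta$. For large $T$, its Riccati gain can fail to stabilize only if $\|\delta\|\ge1/C$. This has probability $O((MT)^{-2})$ by Lemma~\ref{lem:pilot}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nongauss}]
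Use the same calibration and plans, with $H_q=1$. In~\eqref{eq:xi}, set $c_t=1$ and drop the last term. Encode each coordinate by~\eqref{eq:cauchy} with an independent threshold. In~\eqref{eq:update}, use the decoded values $\check\xi$ and replace $\kappa_q$ by one. Now
\begin{multline*}
\xi=U_a^\top\widehat\cI_a^{-1/2}\Big[T^{-1/2}\sum\nolimits_tz_t\otimes\widehat W_j^{-1}w_t\\
+\sqrt T\,(\widetilde Z\otimes\widehat W_j^{-1})(\theta-\widehat\theta)\Big].
\end{multline*}
Condition on the calibration and put $s=\sqrt T\|\delta\|$. Rosenthal's martingale inequality~\cite{hall} and~\eqref{eq:energy} give $\|\xi\|_{L^6}\le C(1+s)$.

On $\cG$, we have $\widetilde Z-Z_a(\widehat\vartheta)\to0$ in $L^1$ as before. Hence
\[
\E\check\xi=\E\xi=\sqrt T\,U_a^\top\widehat\cI_a^{1/2}(\theta-\widehat\theta)+o(s),
\]
and the martingale central limit theorem shows that $\xi$ is asymptotically standard normal. By~\eqref{eq:code} and uniform integrability,
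\[
\operatorname{Cov}\check\xi\to\pi\,\E\big(|\chi|+|\chi|^3/3\big)I=\tfrac53\sqrt{2\pi}\,I.
\]
Thus~\eqref{eq:risk} holds with $1/\kappa$ replaced by $\frac53\sqrt{2\pi}<4.2$. Since $\check\xi$ is bounded in $L^3$ on $\cG$, we also have $\E[\|\theta^+-\theta\|^3\mathbf 1_\cG]=O((MT)^{-3/2})$.

On $\cG^c$ we have $s>M^{-1/8}$. By~\eqref{eq:code}, the conditional mean of $\|\theta^+-\theta\|^2$ is at most $C(1+s^3)/T\le CM^{1/2}s^4/T$. Since $\E s^4\le CM^{-2}$, this event contributes $O(M^{-3/2}/T)$. Apply~\eqref{eq:lossbound} and rescale $\epsilon$.
\end{proof}

\end{document}
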